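# Convergence of a primal-dual interior point QP-free algorithm without second order sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Jian, Zeng, Ma and Zhu proved superlinear convergence of a primal-dual interior point QP-free algorithm under the second order sufficient condition, which forces the solution to be isolated. We remove this condition without changing the algorithm. We keep their hypotheses for global convergence: bounded iterates, bounded Hessian estimates with a relaxed uniform positivity, and a constraint qualification of linear independence type.

First, suppose that the data are analytic, or $C^1$ and definable, near one accumulation point, and that the exponent parameter of the algorithm satisfies $p\ge1$. Then the whole primal-dual sequence converges to a KKT pair.

Second, suppose that the data are $C^2$ and that the active multipliers at one accumulation point lie in the safeguard interval of the algorithm, which is a form of strict complementarity. Then their two Hessian approximation conditions give two-step and one-step superlinear convergence, respectively, with no second order or growth condition.

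Third, we give a secant update, using gradients only, that makes the assumptions on the Hessian estimates unnecessary. It yields Q-superlinear convergence to a possibly nonisolated minimizer with quadratic growth away from the solution set. This requires Lipschitz Hessians, the multiplier condition above, and safeguards in the update that are loose enough for the Hessian at the limit.

**MSC:** 90C30; 90C53; 65K05

**Keywords:** QP-free method; primal-dual interior method; nonisolated solutions; secant update; superlinear convergence

## 1 Introduction

We study the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0,\ j\in I^\ell;\qquad g_j(x)\le0,\ j\in I^\iota,$$

where $x\in\mathbb R^n$ and $I=I^\ell\cup I^\iota$ is finite. Following Mayne and Polak [2], feasible direction methods treat (P) through the problems

$$(\mathrm P_\rho)\qquad \min f_\rho(x):=f(x)-\rho\sum_{j\in I^\ell}g_j(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in I.$$

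QP-free methods obtain their search directions from systems of linear equations (SLEs). The primal-dual interior family began with Panier, Tits and Herskovits [3] and was developed in [4, 5]. Jian, Zeng, Ma and Zhu [1] gave a member of this family, called Algorithm A below, that solves at most three reduced SLEs with one matrix to produce a step. They proved that its accumulation points are KKT points. For convergence of the whole sequence and for the superlinear rate [1, Theorems 2 and 4], they assumed strict complementarity and the second order sufficient condition (SOSC). The rate also needs a condition of Dennis–Moré type on the Hessian estimates $H_k$.

Other work weakens different hypotheses. Strict complementarity is removed in [6], and constraint qualifications are removed in [7]. Anitescu [8] needs only the Mangasarian–Fromovitz condition and quadratic growth at a point, but solves quadratically constrained subproblems. The recent QP-free method on manifolds in [9] again uses the SOSC. In all of these results the solution is isolated. The same holds for the Dennis–Moré theorem [10] and its extensions in [11, 12].

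Fast convergence to nonisolated solutions has been obtained under error bounds [13–16]. In the results of this kind known to us, either exact second derivatives are used, or the accuracy of the approximate matrices or directions is assumed. Convergence of the whole sequence for analytic or definable data is known for unconstrained descent methods [17] and for several methods with convex subproblems [18].

This leaves three questions. Does Algorithm A converge when the KKT points are not isolated? Does its rate depend on the SOSC? Can the conditions on $H_k$ be proved for a secant update when the reduced Hessian is singular? Under the hypotheses H1–H3 of [1], recalled below, we obtain the following answers.

- (a) If $p\ge1$ and the data are definable near one accumulation point, the whole sequence converges. No strict complementarity or second order condition is needed (Theorem 1).
- (b) Theorem 4 of [1] remains true when the SOSC is deleted and its other hypotheses are kept. The one-sided condition on $H_k$ is also necessary for one-step superlinear convergence with unit steps (Theorem 2).
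- (c) A safeguarded secant update satisfies the boundedness and positivity requirements on $H_k$. Assume also Lipschitz Hessians, quadratic growth away from the solution set, and the multiplier bounds and safeguard conditions (16) and (26). Then it satisfies the approximation condition, and convergence is Q-superlinear (Theorem 3).

We know of no earlier proof of Q-superlinear convergence of a secant method at general nonisolated minimizers of this kind. The linear independence assumption is retained throughout, and strict complementarity is retained in (b) and (c). Example 2 shows that Algorithm A needs the latter.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $E$ is the identity matrix. The letters $c$ and $C$ denote positive constants independent of $k$, which may change from line to line.

## 2 Description of the algorithm

Let $X$ be the feasible set of (P), and put

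$$s_j=-g_j,\qquad \tilde X=\{x:g(x)\le0\},\qquad \tilde X_0=\{x:g(x)<0\},\qquad I(x)=\{j\in I:g_j(x)=0\}.$$

Let $\hat e$ be the indicator vector of $I^\ell$. Define

$$L(x,\lambda)=f(x)+\lambda^Tg(x),\qquad L_\rho(x,\lambda)=L(x,\lambda-\rho\hat e),$$

$$\Phi(x,\lambda)=\big(\nabla_xL(x,\lambda);\ g_j(x),\,j\in I^\ell;\ \min\{s_j(x),\lambda_j\},\,j\in I^\iota\big).$$

The zeros of $\Phi$ are the KKT pairs of (P).

**H1** The set $\tilde X_0$ is nonempty, and $f$ and all $g_j$ are $C^1$.

Write $s_j^k=s_j(x^k)$ and $\nabla g_j^k=\nabla g_j(x^k)$. Given a working set $I_k$, weights $z_j^k>0$ and a symmetric matrix $H_k$, let $\mathrm{SLE}(\zeta,\mu)$ be the system

$$H_kd+\sum_{j\in I_k}\lambda_j\nabla g_j^k=-\zeta\nabla f_{\rho_k}(x^k),\qquad z_j^k(\nabla g_j^k)^Td-s_j^k\lambda_j=\mu_j,\quad j\in I_k. \tag{1}$$

Its coefficient matrix is denoted by $V_k$, and multipliers are extended by zero outside $I_k$. Put

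$$G_k=\sum_{j\in I_k}\frac{z_j^k}{s_j^k}\nabla g_j^k(\nabla g_j^k)^T,\qquad Q_k=H_k+G_k.$$

The following is the algorithm of [1] with stopping tolerance zero and a few symbols renamed.

### Algorithm A

*Parameters:* $\alpha\in(0,\frac12)$; $\beta,\theta,\sigma,r\in(0,1)$; $\tau\in(2,3)$; $\nu>2$; $\vartheta>1$; $M,p,\gamma_1,\gamma_2,\gamma_3>0$; $0<\underline\varepsilon\le\overline\varepsilon$.

*Data:* $x^0\in\tilde X_0$, $\rho_0>0$, and $z_j^0\in[\underline\varepsilon,\overline\varepsilon]$ for $j\in I$.

**Step 1** Put $\hat\lambda^0=z^0$, and $\hat\lambda^k=\bar\lambda^{k-1}-\rho_{k-1}\hat e$ for $k>0$. Stop if $\Phi(x^k,\hat\lambda^k)=0$. Otherwise set

$$I_k=I^\ell\cup\{j\in I^\iota:s_j^k\le\|\Phi(x^k,\hat\lambda^k)\|^r\}.$$

**Step 2** Choose a symmetric $H_k$ such that $Q_k$ is positive definite.

**Step 3** (i) Let $(\bar d^k,\bar\lambda^k)$ solve $\mathrm{SLE}(1,0)$.

(ii) Suppose that $\|\bar d^k\|\le\gamma_1$, that $\bar\lambda_j^k\ge-\gamma_2$ for all $j$, and that $\bar\lambda_j^k\le\gamma_3$ for some $j\in I^\ell$. In this case put $\rho_{k+1}=\vartheta\rho_k$, keep the point, weights, matrix and working set, increase $k$ by one, and return to (i). Otherwise put $\rho_{k+1}=\rho_k$.

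(iii) With $j$ ranging over $I_k$, compute

$$\phi_j^k=\min\{0,\ Ms_j^k-(\max\{-\bar\lambda_j^k,0\})^p\},\qquad \xi_k=\nabla f_{\rho_k}(x^k)^T\bar d^k-\sum_j\frac{\bar\lambda_j^k\phi_j^k}{z_j^k},$$

$$b_k=(\|\bar d^k\|^\nu+\|\phi^k\|)\sum_j\bar\lambda_j^k+\sum_j\frac{\bar\lambda_j^k\phi_j^k}{z_j^k}.$$

Put $\chi_k=1$ if $b_k\le0$, and $\chi_k=\min\{(1-\theta)|\xi_k|/b_k,1\}$ otherwise. Set

$$\mu_j^k=(1-\chi_k)\phi_j^k-\chi_k(\|\bar d^k\|^\nu+\|\phi^k\|)z_j^k.$$

(iv) Let $(d^k,\lambda^k)$ solve $\mathrm{SLE}(1,\mu^k)$.

**Step 4** If (2) below holds with $t=1$ and $\tilde d^k=0$, accept these values and go to Step 7.

**Step 5** Put

$$\eta_k=\max\{|1-z_j^k/\lambda_j^k|:j\in I_k,\ \lambda_j^k\ne0\},\qquad \omega_k=\max\{\|d^k\|^\tau,\ \eta_k^\sigma\|d^k\|^2\},$$

where an empty maximum is zero. Let $(\tilde d^k,\tilde\lambda^k)$ solve $\mathrm{SLE}(0,\tilde\mu^k)$ with $\tilde\mu_j^k=-\omega_k-z_j^kg_j(x^k+d^k)$. If $\|\tilde d^k\|>\|d^k\|$, reset $\tilde d^k=0$.

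**Step 6** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$x^k+td^k+t^2\tilde d^k\in\tilde X_0,\qquad f_{\rho_k}(x^k+td^k+t^2\tilde d^k)\le f_{\rho_k}(x^k)+\alpha t\nabla f_{\rho_k}(x^k)^Td^k. \tag{2}$$

**Step 7** Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and

$$z_j^{k+1}=\min\{\max\{\|d^k\|^2+\underline\varepsilon,\lambda_j^k\},\overline\varepsilon\},\qquad j\in I.$$

Increase $k$ by one and return to Step 1.

Note that $\mu^k\le0$ and $z_j^k\in[\underline\varepsilon,\overline\varepsilon]$.

## 3 Analysis of global convergence

From now on the algorithm is assumed to generate an infinite sequence. The next two hypotheses are those of [1].

**H2** (i) The sequence $\{x^k\}$ is bounded. (ii) The sequence $\{H_k\}$ is bounded, and $Q_k\succeq aE$ for all $k$ and some $a>0$.

**H3** At each $x\in\tilde X$, the vectors $\nabla g_j(x)$, $j\in I(x)$, are linearly independent. If $x\in\tilde X\setminus X$, then $\sum_{j\in I^\ell}\nabla g_j(x)$ is not a nonnegative combination of them.

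We use the following published facts, none of which involves a second order condition.

**Lemma 1** ([1, Lemmas 1–4 and Theorem 1]) *Under H1–H3, the algorithm is well defined and $\rho_k=\bar\rho$ for all large $k$. The sequences $\{V_k^{-1}\}$, $\{(\bar d^k,\bar\lambda^k)\}$ and $\{(d^k,\lambda^k)\}$ are bounded. For large $k$,*

$$\nabla f_{\bar\rho}(x^k)^T\bar d^k=-(\bar d^k)^TQ_k\bar d^k,\qquad \nabla f_{\bar\rho}(x^k)^Td^k\le\theta\xi_k<0.$$

*Every accumulation point of $\{x^k\}$ is a KKT point of (P).*

We consider only large $k$, and write $F=f_{\bar\rho}$ and $\mathcal L=L_{\bar\rho}$. Fix an accumulation point $x^*$. Let $\lambda'$ be its unique multiplier for (P), and put

$$\lambda^*=\lambda'+\bar\rho\hat e,\qquad I_*=I(x^*),\qquad D_k=F(x^k)-F(x^*).$$

Then $\nabla_x\mathcal L(x^*,\lambda^*)=0$. By (2) and Lemma 1, $D_k$ decreases strictly to zero, and

$$D_k-D_{k+1}\ge\alpha t_k|\nabla F(x^k)^Td^k|\ge\alpha\theta t_k|\xi_k|,\qquad \|x^{k+1}-x^k\|\le2t_k\|d^k\|. \tag{3}$$

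**Lemma 2** *Under H1–H3,*

$$|\xi_k|\ge c\Big(\|\bar d^k\|^2+\sum_{j\in I_k}s_j^k(\bar\lambda_j^k)^2+\sum_{j\in I_k}|\phi_j^k|^{1+1/p}\Big), \tag{4}$$

$$\|d^k-\bar d^k\|+\|\lambda^k-\bar\lambda^k\|\le C(\|\bar d^k\|^\nu+\|\phi^k\|), \tag{5}$$

*and $x^{k+1}-x^k\to0$.*

*Proof* Omit the index $k$. We have $|\xi|=\bar d^TQ\bar d+\sum_j\bar\lambda_j\phi_j/z_j$, and $\bar d^TQ\bar d\ge a\|\bar d\|^2$. The second block of (1) gives

$$\sum_j\frac{s_j\bar\lambda_j^2}{z_j}=\bar d^TG\bar d\le\Big(1+\frac{\|H\|}{a}\Big)\bar d^TQ\bar d.$$

If $\phi_j\ne0$, then $\bar\lambda_j<0$ and $|\phi_j|\le|\bar\lambda_j|^p$, so $\bar\lambda_j\phi_j\ge|\phi_j|^{1+1/p}$. This proves (4).

Subtracting the two SLEs of Step 3 gives (5), because $V_k^{-1}$ is bounded.

By (3), $t_k|\xi_k|\to0$. Since $t_k\le1$, (4) yields $t_k\|\bar d^k\|\to0$ and $t_k\|\phi^k\|\to0$. Now (5) and (3) give the last assertion. ∎

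We cannot yet assume that $\{x^k\}$ converges, so we use the following convention. An *$x^*$-set* is an infinite index set $K$ along which $x^k\to x^*$. A limit or estimate holds *at $x^*$* if it holds for large $k$ along every $x^*$-set.

An inequality that holds at $x^*$ holds for all large $k$ with $x^k$ in some fixed ball around $x^*$. Otherwise one could select an $x^*$-set of indices violating it. For the same reason, constants in $O$-estimates can be chosen independently of $K$. By Lemma 2, if $K$ is an $x^*$-set, then so are $K-1$ and $K+1$.

**Lemma 3** *Under H1–H3, the following hold at $x^*$:*

$$\{j:\lambda_j^*\ne0\}\subseteq I_k,\qquad (\bar d^k,\bar\lambda^k)\to(0,\lambda^*),\qquad \hat\lambda^k\to\lambda'.$$

*Proof* The set $I_k$ always contains $I^\ell$. Let $j\in I^\iota$ with $\lambda_j'>0$, so that $s_j^k\to0$. Consider any subsequence of an $x^*$-set on which the bounded sequence $\hat\lambda^k$ has a limit $\hat\lambda$.

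If $\Phi(x^*,\hat\lambda)\ne0$, the threshold in Step 1 stays away from zero, and so $j\in I_k$ eventually. If $\Phi(x^*,\hat\lambda)=0$, then $\hat\lambda=\lambda'$, and eventually

$$s_j^k=\min\{s_j^k,\hat\lambda_j^k\}\le\|\Phi(x^k,\hat\lambda^k)\|\le\|\Phi(x^k,\hat\lambda^k)\|^r.$$

This proves the inclusion.

It follows that the residual of $(0,\lambda^*_{I_k})$ in $\mathrm{SLE}(1,0)$ tends to zero. Since $V_k^{-1}$ is bounded, $(\bar d^k,\bar\lambda^k)\to(0,\lambda^*)$. Applying this on $K-1$ gives $\hat\lambda^k\to\lambda'$ on $K$. ∎

The next lemma is the usual capture argument.

**Lemma 4** *Let $\Lambda_k\ge0$. Suppose that, at $x^*$, we have $\Lambda_k\to0$ and*

$$\|x^{k+1}-x^k\|\le\Lambda_k-\Lambda_{k+1}. \tag{6}$$

*Then $\sum_k\|x^{k+1}-x^k\|<\infty$, $x^k\to x^*$, and $\|x^k-x^*\|\le\Lambda_k$ for all large $k$.*

*Proof* There are $\varrho>0$ and $k_1$ such that (6) holds whenever $k\ge k_1$ and $\|x^k-x^*\|<\varrho$. Choose $k\ge k_1$ with $\|x^k-x^*\|+\Lambda_k<\varrho$. By induction, all later iterates stay in this ball and satisfy (6). The sequence therefore has finite length, and its limit must be $x^*$. Summing (6) gives the last assertion. ∎

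We say that the data are *definable near $x^*$* if the restrictions of $f$ and $g$ to a closed box centered at $x^*$ are definable in a common o-minimal structure. Semialgebraic data, and data that are real analytic near $x^*$, have this property.

We use the Kurdyka–Łojasiewicz inequality in the following form [19, 20]. Let $\Theta$ be proper, lower semicontinuous and definable, and let its limiting subdifferential $\partial\Theta(y^*)$ be nonempty. Then there are $\kappa>0$, a neighborhood $U$ of $y^*$, and a continuous concave function $\psi$ on $[0,\kappa)$, with $\psi(0)=0$ and with a positive continuous derivative on $(0,\kappa)$, such that

$$\psi'(\Theta(y)-\Theta(y^*))\operatorname{dist}(0,\partial\Theta(y))\ge1 \tag{7}$$

for all $y\in U$ with $0<\Theta(y)-\Theta(y^*)<\kappa$.

**Theorem 1** *Suppose that H1–H3 hold, that $p\ge1$, and that the data are definable near an accumulation point $x^*$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $(x^k,\hat\lambda^k)$ converges to the KKT pair $(x^*,\lambda')$ of (P).*

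*Proof* We apply the descent argument of [17] after introducing squared slacks; see [21] for the use of squared variables with (7). Let $\Theta(x,u)=F(x)$ if $x$ lies in the box and $g_j(x)+u_j^2=0$ for all $j\in I$. Let $\Theta=+\infty$ otherwise.

For any $\lambda$, the function $\Theta$ agrees on its domain with the $C^1$ function $\mathcal L(x,\lambda)+\sum_j\lambda_ju_j^2$. Hence, at every point of its domain,

$$\big(\nabla_x\mathcal L(x,\lambda);\ 2\lambda_ju_j,\ j\in I\big)\in\partial\Theta(x,u). \tag{8}$$

Take $x=x^k$, $u_j=(s_j^k)^{1/2}$ and $\lambda=\bar\lambda^k$. Since $\nabla_x\mathcal L(x^k,\bar\lambda^k)=-H_k\bar d^k$, estimate (4) bounds the norm of the vector in (8) by $C|\xi_k|^{1/2}$. Inequality (7), centered at $(x^*,s(x^*)^{1/2})$, now gives

$$\psi'(D_k)\ge c|\xi_k|^{-1/2}\quad\text{at }x^*. \tag{9}$$

Because $p\ge1$ and $\phi^k$ is bounded, $\|\phi^k\|^2\le C\sum_j|\phi_j^k|^{1+1/p}$. Thus (4) and (5) imply $\|d^k\|\le C|\xi_k|^{1/2}$. By concavity, (3) and (9),

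$$\psi(D_k)-\psi(D_{k+1})\ge\psi'(D_k)(D_k-D_{k+1})\ge ct_k|\xi_k|^{1/2}\ge c\|x^{k+1}-x^k\|.$$

Apply Lemma 4 with $\Lambda_k=C\psi(D_k)$, and then Lemma 3. ∎

## 4 Analysis of strong and superlinear convergence

Definability and the restriction $p\ge1$ are not needed from here on. In this section we use the notation

$$W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*),\qquad N=\nabla g_{I_*}(x^*),\qquad N_k=\nabla g_{I_k}(x^k),\qquad s^k=(s_j^k)_{j\in I_*}. \tag{10}$$

The columns of $N$ and $N_k$ are constraint gradients. Let $P$ and $P_k$ be the orthogonal projectors onto $\ker N^T$ and $\ker N_k^T$. The estimates we need are the following:

$$N_k^Td^k=s^k+O(\eta_k\|s^k\|+\|d^k\|^\nu),\qquad \|s^k\|=O(\|d^k\|), \tag{11}$$

$$c\|d^k\|\le\|P_k\nabla F(x^k)\|+\|s^k\|\le C\|d^k\|,\qquad -\nabla F(x^k)^Td^k\ge c(\|d^k\|^2+\|s^k\|), \tag{12}$$

$$\|\tilde d^k\|=O(\eta_k\|s^k\|+\|d^k\|^2)=o(\|d^k\|),\qquad \|d^k\|\|\tilde d^k\|+\|d^k\|^3=o(\omega_k), \tag{13}$$

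$$g_j(x^k+d^k)+(\nabla g_j^k)^T\tilde d^k=-(1+o(1))\,\omega_k/z_j^k,\quad j\in I_*,\qquad \omega_k=o(\|d^k\|^2), \tag{14}$$

$$s^{k+1}=(1-t_k)N^Td^k+o(\|d^k\|),\qquad P_{k+1}\nabla F(x^{k+1})=P(t_kW-H_k)d^k+o(\|d^k\|). \tag{15}$$

In (13) and (14), $\tilde d^k$ is the solution of the SLE in Step 5, whether or not that step is executed. Lemma 5 proves (11)–(15) under the next hypothesis.

**H4** The functions $f$ and $g_j$ are $C^2$ near the accumulation point $x^*$, and

$$\underline\varepsilon\le\lambda_j^*\le\overline\varepsilon,\qquad j\in I_*. \tag{16}$$

**Remark 1** Condition (16) is condition (34) of [1], and it implies strict complementarity. Theorem 4 of [1] assumes in addition that $W$ is positive definite on $\ker N^T$. We make no such assumption.

Estimates like (13) and (14) appear in [1, Lemma 7 and Theorem 3]. They are derived there after convergence has been deduced from the SOSC, so we must prove them again.

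**Lemma 5** *Under H1–H4, the following hold at $x^*$: $I_k=I_*$, $d^k\to0$, $\lambda^k\to\lambda^*$, $\eta_k\to0$, and $d^k=\bar d^k+O(\|\bar d^k\|^\nu)$. Relations (11)–(15) also hold at $x^*$, and $\|d^{k+1}\|=O(\|d^k\|)$.*

*Proof* Lemma 3 and (16) give $I_*\subseteq I_k$. The threshold in Step 1 tends to zero, so $I_k=I_*$. Since $\bar\lambda_j^k>0$ for $j\in I_*$, we have $\phi^k=0$. Thus (5) gives the assertions about $d^k$ and $\lambda^k$, and also $\mu^k=O(\|d^k\|^\nu)$. Applying these facts on $K-1$ and using Step 7 and (16), we get $z_j^k\to\lambda_j^*$ for $j\in I_*$. Hence $\eta_k\to0$.

The second block of (1) reads

$$(\nabla g_j^k)^Td^k=(s_j^k\lambda_j^k+\mu_j^k)/z_j^k, \tag{17}$$

which proves (11).

The first block gives $P_k\nabla F(x^k)=-P_kH_kd^k$. With (11), this proves the upper bound in the first part of (12). For the lower bound, put $y=-(N_k^TN_k)^{-1}N_k^T\nabla F(x^k)$, which is bounded by H3. Then

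$$V_k\big(\bar d^k;\ \bar\lambda_{I_*}^k-y\big)=\big(-P_k\nabla F(x^k);\ s_j^ky_j,\ j\in I_*\big),$$

and $V_k^{-1}$ is bounded. The second part of (12) follows from Lemma 1, (4) and $\bar\lambda_j^k\to\lambda_j^*>0$.

Since $\tau>2$ and $\eta_k\to0$, we have $\omega_k=o(\|d^k\|^2)$. By (11),

$$g_{I_*}(x^k+d^k)=O(\eta_k\|s^k\|+\|d^k\|^2).$$

The same bound therefore holds for $\tilde\mu^k$ and for $(\tilde d^k,\tilde\lambda^k)$. Since $\sigma<1$ and $\tau<3$, we have $\eta_k\|d^k\|^2+\|d^k\|^3=o(\omega_k)$. This proves (13), and also $s_j^k\tilde\lambda_j^k=o(\omega_k)$. Relation (14) now follows from the second block of the SLE in Step 5:

$$g_j(x^k+d^k)+(\nabla g_j^k)^T\tilde d^k=(-\omega_k+s_j^k\tilde\lambda_j^k)/z_j^k.$$

Whether or not Step 4 succeeds, $x^{k+1}-x^k=t_k(d^k+o(\|d^k\|))$. Expanding $g_{I_*}$ and using (11) gives the first part of (15). Next,

$$\nabla_x\mathcal L(x^{k+1},\lambda^k)=-H_kd^k+t_kWd^k+o(\|d^k\|).$$

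Multiply by $P_{k+1}$, which annihilates the constraint gradients on the left and tends to $P$. This gives the second part of (15). Finally, (15) and (12), the latter applied on $K+1$, give $\|d^{k+1}\|=O(\|d^k\|)$. ∎

The two approximation conditions of [1] are as follows. We need them only at $x^*$.

**H5** $\ \|P_k(\nabla_{xx}^2\mathcal L(x^k,\lambda^k)-H_k)P_k\bar d^k\|=o(\|\bar d^k\|)$.

**H5$^+$** $\ \|P_k(\nabla_{xx}^2\mathcal L(x^k,\lambda^k)-H_k)\bar d^k\|=o(\|\bar d^k\|)$.

By Lemma 5, both conditions are unchanged if we replace $\bar d^k$ by $d^k$, the Hessian by $W$, and $P_k$ by $P$.

**Theorem 2** *Suppose that H1–H4 hold.*

(i) *If H5 or H5$^+$ holds at $x^*$, then $x^k\to x^*$, $t_k=1$ for large $k$, and $\|x^{k+2}-x^*\|=o(\|x^k-x^*\|)$.*

(ii) *Condition H5$^+$ holds at $x^*$ if and only if $t_k=1$ for large $k$ and $x^k\to x^*$ with $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof* Assume H5 or H5$^+$. By (11), $(E-P_k)d^k=O(\|s^k\|)+o(\|d^k\|)$. Hence, in either case,

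$$P(W-H_k)d^k=O(\|s^k\|)+o(\|d^k\|)\quad\text{at }x^*. \tag{18}$$

*The unit step is accepted at $x^*$.* Omit the index $k$, and identify $\lambda$ with its components in $I_*$. Suppose that Step 4 fails. By (13), $\tilde d$ is not reset. Put $x^+=x+d+\tilde d$. By (13) and (14),

$$g_j(x^+)=-(1+o(1))\omega/z_j<0,\qquad j\in I_*.$$

The remaining constraints are inactive at $x^*$, so $x^+\in\tilde X_0$.

Expand $\mathcal L(\cdot,\lambda)$, using $\nabla_x\mathcal L(x,\lambda)=-Hd$ and $g_{I_*}(x^+)=o(\|d\|^2)$. This gives

$$F(x^+)-F(x)=-d^THd+\tfrac12d^TWd-\lambda^Ts+o(\|d\|^2).$$

By (1) and (11),

$$\nabla F(x)^Td=-d^THd-\lambda^Ts+o(\|d\|^2+\|s\|).$$

Splitting $d=Pd+(E-P)d$ and using (18), we also get $d^T(W-H)d=o(\|d\|^2+\|s\|)$. Therefore

$$F(x^+)-F(x)=\tfrac12\nabla F(x)^Td-\tfrac12\lambda^Ts+o(\|d\|^2+\|s\|)\le\alpha\nabla F(x)^Td.$$

The inequality follows from (12), $\lambda^Ts\ge0$ and $\alpha<\frac12$. Thus $t_k=1$ at $x^*$.

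*The directions contract at $x^*$.* With $t_k=1$, relations (15) and (12) give

$$s^{k+1}=o(\|d^k\|),\qquad \|d^{k+1}\|\le C\|P(W-H_k)d^k\|+o(\|d^k\|). \tag{19}$$

Apply (19) and (18) on $K+1$. We obtain

$$\|d^{k+2}\|=O(\|s^{k+1}\|)+o(\|d^{k+1}\|)=o(\|d^k\|). \tag{20}$$

*The sequence converges.* Put $\Lambda_k=4(\|d^k\|+\|d^{k+1}\|)$. By (20) and (3),

$$\Lambda_k-\Lambda_{k+1}\ge2\|d^k\|\ge\|x^{k+1}-x^k\|\quad\text{at }x^*.$$

Lemma 4 gives $x^k\to x^*$ and $\|x^k-x^*\|=O(\|d^k\|)$. In the other direction,

$$\|P_k\nabla F(x^k)\|+\|s^k\|=\|P_k\nabla_x\mathcal L(x^k,\lambda^*)\|+\|s^k\|\le C\|x^k-x^*\|. \tag{21}$$

By (12), $\|d^k\|$ and $\|x^k-x^*\|$ are thus bounded by constant multiples of each other. Part (i) now follows from (20). Under H5$^+$, (19) gives $\|d^{k+1}\|=o(\|d^k\|)$, which proves one direction of (ii).

Conversely, assume unit steps and one-step superlinear convergence. Then

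$$\|x^{k+1}-x^*\|=o(\|x^{k+1}-x^k\|)=o(\|d^k\|).$$

Estimate (21) uses only H1–H4 and $x^k\to x^*$. Together with (15), it gives $P(W-H_k)d^k=o(\|d^k\|)$, which is H5$^+$. ∎

## 5 A secant rule for the Hessian estimate

When $PWP$ is singular on $\ker N^T$, conditions H2(ii) and H5$^+$ seem to conflict. The first keeps the reduced estimate uniformly positive definite, while the second asks it to imitate a singular matrix. We show that a secant update can satisfy both.

### 5.1 Computing matrix $H_k$

Fix $a,\Gamma>0$ and a symmetric matrix $B_0$ with $\|B_0\|_F\le\Gamma$. For a symmetric matrix $S$, let $S_+$ be obtained by replacing its negative eigenvalues by zero. In Step 2 take

$$H_k=B_k+\Delta_k,\qquad \Delta_k=(aE-B_k-G_k)_+. \tag{22}$$

After Step 7, compute

$$w_k=\frac{x^{k+1}-x^k}{\|x^{k+1}-x^k\|},\qquad y_k=\frac{\nabla_xL_{\rho_k}(x^{k+1},\lambda^k)-\nabla_xL_{\rho_k}(x^k,\lambda^k)}{\|x^{k+1}-x^k\|},\qquad v_k=y_k-B_kw_k,$$

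$$B_k'=B_k+v_kw_k^T+w_kv_k^T-(v_k^Tw_k)w_kw_k^T,\qquad B_{k+1}=\frac{B_k'}{\max\{1,\|B_k'\|_F/\Gamma\}}. \tag{23}$$

When Step 3(ii) increases the penalty parameter, put $B_{k+1}=B_k$.

The matrix $B_k'$ is Powell's symmetric Broyden update [22], and $B_{k+1}$ is its projection onto a Frobenius ball. Eigenvalue modifications and bounds on secant matrices are old ideas [23, 24]. It matters here that the update is applied to $B_k$, which may be singular or indefinite, and not to $H_k$.

By construction $Q_k\succeq aE$. Since $G_k\succeq0$, we also have $\|\Delta_k\|\le a+\Gamma$. Hence **H2(ii) always holds for this rule.**

### 5.2 Convergence under quadratic growth

Let $\mathcal S=\{x\in X:f(x)=f(x^*)\}$.

**H6** The Hessians of $f$ and $g_j$ are Lipschitz near $x^*$. There is $c_0>0$ such that, for all $x\in X$ near $x^*$,

$$f(x)\ge f(x^*)+c_0\operatorname{dist}(x,\mathcal S)^2.$$

**Remark 2** This growth condition is studied in [25]. It follows from the SOSC, and it allows a continuum of minimizers. The first step of the next proof adapts the passage from quadratic growth to an error bound in [14].

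**Lemma 6** *Suppose that H1–H4 and H6 hold. Then $D_k=O(\|s^k\|+\|d^k\|^2)$ at $x^*$. Moreover, for every $q$ with $Pq=q$ and $PWq=0$,*

$$q^T(W-H_k)d^k=o(\|d^k\|)\quad\text{at }x^*. \tag{24}$$

*Proof* By H3 and the implicit function theorem, there is a point $\check x^k$ with $g_{I_*}(\check x^k)=0$ and $\check x^k-x^k=O(\|s^k\|)$. It lies in $X$ for large $k$. Let $\bar x^k$ be a point of $\mathcal S$ nearest to $\check x^k$. Then $\bar x^k\to x^*$.

By H6, $\bar x^k$ is a local minimizer of (P), and hence a KKT point. Add $\bar\rho\hat e$ to its multiplier, and call the result $\pi^k$. This vector is supported in $I_*$ and satisfies $\nabla_x\mathcal L(\bar x^k,\pi^k)=0$. Linear independence gives $\pi^k\to\lambda^*$. By (16) and complementarity, $g_{I_*}(\bar x^k)=0$.

Put $u=\check x^k-\bar x^k$ and $e=x^k-\bar x^k=u+O(\|s^k\|)$. We have $N^Tu=o(\|u\|)$, so $u=Pu+o(\|u\|)$. Expanding $\mathcal L(\cdot,\pi^k)$ at $\bar x^k$ gives

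$$c_0\|u\|^2\le F(\check x^k)-F(x^*)=\tfrac12u^TPWu+o(\|u\|^2),\qquad P_k\nabla F(x^k)=PWe+o(\|e\|). \tag{25}$$

The second relation and (12) imply $PWu=O(\|d^k\|)+o(\|u\|)$. The first then gives $\|u\|=O(\|d^k\|)$, and so $\|e\|=O(\|d^k\|)$. Also $D_k=O(\|s^k\|+\|u\|^2)$, which proves the first assertion.

Next, $N^Te=-s^k+o(\|d^k\|)$. By (11),

$$e+d^k=P(e+d^k)+o(\|d^k\|).$$

Using $P_k\nabla F(x^k)=-P_kH_kd^k$ and (25), we conclude that

$$q^T(W-H_k)d^k=q^TW(d^k+e)+o(\|d^k\|)=(PWq)^T(d^k+e)+o(\|d^k\|)=o(\|d^k\|).\qquad ∎$$

**Lemma 7** *Suppose that H1–H4 and H6 hold. Then $t_k\ge\underline t$ for all large $k$ and some $\underline t>0$. The sequences $x^k-x^*$, $d^k$ and $\lambda^k-\lambda^*$ converge to zero R-linearly.*

*Proof* We first work at $x^*$ and omit the index $k$. For $j\in I_*$ and $t\in(0,1]$, Lipschitz continuity of the Hessian gives

$$g_j(x+td)=-(1-t^2)s_j+(t-t^2)\nabla g_j^Td+t^2g_j(x+d)+O(t^2\|d\|^3).$$

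By (13) and (14), uniformly in $t$,

$$g_j(x+td+t^2\tilde d)=-(1-t)\big[(1+t)s_j-t\nabla g_j^Td\big]-t^2(1+o(1))\omega/z_j.$$

Relation (17), together with $\mu_j\le0$ and $\lambda_j/z_j\to1$, gives $\nabla g_j^Td\le2s_j$. The bracket is therefore nonnegative, and the whole arc lies in $\tilde X_0$.

By (13) and (12),

$$F(x+td+t^2\tilde d)-F(x)\le t\nabla F(x)^Td+Ct^2(\|s\|+\|d\|^2)\le t(1-Ct)\nabla F(x)^Td.$$

Thus (2) holds for every $t\le\min\{1,(1-\alpha)/C\}$, and so $t_k\ge\underline t>0$ at $x^*$.

Now (3), (12) and Lemma 6 give both $D_k-D_{k+1}\ge cD_k$ and $D_k-D_{k+1}\ge c\|d^k\|^2$. Hence $D_k-D_{k+1}\ge cD_k^{1/2}\|d^k\|$, and therefore

$$D_k^{1/2}-D_{k+1}^{1/2}\ge c\|d^k\|\quad\text{at }x^*.$$

Lemma 4, with $\Lambda_k=CD_k^{1/2}$, shows that $x^k\to x^*$. All these estimates thus hold for every large $k$. In particular, $D_k$ decays geometrically and $\|x^k-x^*\|+\|d^k\|\le CD_k^{1/2}$.

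The assertion about $\lambda^k$ follows from H3 and

$$N_k(\lambda^k-\lambda^*)_{I_*}=-H_kd^k-\nabla_x\mathcal L(x^k,\lambda^*).\qquad ∎$$

**Theorem 3** *Let $H_k$ be generated by (22) and (23). Suppose that H1, H2(i) and H3 hold, and that H4 and H6 hold at an accumulation point $x^*$. Suppose also that*

$$\|W\|_F\le\Gamma,\qquad\text{and every nonzero eigenvalue of }PWP\text{ is at least }a. \tag{26}$$

*Then H5$^+$ holds, $t_k=1$ for large $k$, and $x^k\to x^*$ with $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof* Hypothesis H2(ii) holds by construction, so Lemmas 5–7 apply along the whole sequence. By Theorem 2, it suffices to prove $(H_k-W)d^k=o(\|d^k\|)$.

*Part 1: the secant matrices.* This part is a bounded deterioration argument in the manner of [26]. Put

$$A_k=B_k-W,\qquad \delta_k=y_k-Ww_k,\qquad \Pi_k=E-w_kw_k^T.$$

Lipschitz continuity of the Hessians gives

$$\|\delta_k\|\le C(\|x^k-x^*\|+\|x^{k+1}-x^*\|+\|\lambda^k-\lambda^*\|).$$

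Hence $\sum_k\|\delta_k\|^2<\infty$ by Lemma 7. From (23),

$$B_k'-W=\Pi_kA_k\Pi_k+\big[\delta_kw_k^T+w_k\delta_k^T-(\delta_k^Tw_k)w_kw_k^T\big].$$

The two terms are orthogonal in the Frobenius inner product. Projection onto a ball containing $W$ does not increase the distance to $W$. Therefore

$$\|A_{k+1}\|_F^2\le\|A_k\|_F^2-\|A_kw_k\|^2+2\|\delta_k\|^2.$$

Summing shows that $A_kw_k\to0$, and hence $v_k=\delta_k-A_kw_k\to0$. Since $w_k-d^k/\|d^k\|\to0$, we have

$$(B_k-W)d^k=o(\|d^k\|),\qquad B_{k+1}-B_k\to0. \tag{27}$$

It remains to prove that $\Delta_kd^k=o(\|d^k\|)$.

*Part 2: limits of the modification.* We claim that, if $B_k\to B$ along a subsequence, then along this subsequence

$$\Delta_k\to\Delta:=(aP-PBP)_+. \tag{28}$$

Put $\kappa=\Gamma+1$ and $R_k=(B_k+G_k+\kappa E)^{-1}$, so that $0\prec R_k\preceq E$. For a fixed vector $b$, the vectors $R_kb$ and the numbers $(R_kb)^TG_kR_kb$ are bounded. Since $z_j^k/s_j^k\to\infty$ for $j\in I_*$, it follows that $N_k^TR_kb\to0$. Also $P_k(B_k+\kappa E)R_kb=P_kb$.

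Thus $R_k$ converges to the matrix that inverts $P(B+\kappa E)P$ on $\ker N^T$ and vanishes on its orthogonal complement. Define $h(0)=0$ and $h(t)=\max\{a+\kappa-1/t,0\}$ for $t>0$. This function is continuous and $\Delta_k=h(R_k)$, so (28) follows.

With $H=B+\Delta$, diagonalizing $PBP$ on $\ker N^T$ gives

$$P\Delta=\Delta,\qquad PHP\succeq aP,\qquad PH\Delta=a\Delta. \tag{29}$$

*Part 3: a limiting recurrence.* Take any infinite index set. By Lemma 5, the ratios $d^{k+i}/\|d^k\|$ are bounded for each fixed $i\ge0$. Using Lemma 7 and a diagonal argument, pass to a subsequence on which

$$B_k\to B,\qquad t_{k+i}\to\bar t_i\in[\underline t,1],\qquad d^{k+i}/\|d^k\|\to u_i\qquad\text{for every }i\ge0.$$

By (27) and (28), for each $i$ we have $B_{k+i}\to B$ and $H_{k+i}\to H$, and

$$Bu_i=Wu_i. \tag{30}$$

Combine (15) at index $k+i$ with (11) and the first block of (1) at index $k+i+1$. Divide by $\|d^k\|$ and pass to the limit. Using (30), we obtain

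$$N^Tu_{i+1}=(1-\bar t_i)N^Tu_i,$$

$$PHu_{i+1}=P(H-\bar t_iW)u_i=(1-\bar t_i)PHu_i+\bar t_i\Delta u_i.$$

By (29), the map $u\mapsto(N^Tu,PHu)$ is injective, and it sends $\Delta u_i/a$ to $(0,\Delta u_i)$. Consequently

$$u_{i+1}=(1-\bar t_i)u_i+\frac{\bar t_i}{a}\Delta u_i.$$

Since $\bar t_i>0$, the subspace $\mathcal U=\operatorname{span}\{u_i:i\ge0\}$ is invariant under $\Delta$. By (30), $B=W$ on $\mathcal U$.

*Part 4: the modification vanishes on the direction.* Suppose that $\Delta u_0\ne0$. Then $u_0$ has a nonzero orthogonal component $q$ in an eigenspace of $\Delta$ with an eigenvalue $\delta>0$. Spectral projectors are polynomials in $\Delta$, so $q\in\mathcal U$.

By the definition of $\Delta$, we have $Pq=q$ and $PBq=(a-\delta)q$. Since $Bq=Wq$, this gives

$$PWPq=(a-\delta)q.$$

The eigenvalue $a-\delta$ is smaller than $a$, so (26) forces $PWq=0$. Now (24) applies and yields $q^T(W-H)u_0=0$. On the other hand, (30) gives

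$$q^T(W-H)u_0=-q^T\Delta u_0=-\delta\|q\|^2\ne0.$$

This contradiction shows that $\Delta u_0=0$.

Every infinite index set therefore has a subsequence on which $\Delta_kd^k/\|d^k\|\to0$. Hence $\Delta_kd^k=o(\|d^k\|)$, and (27) completes the proof. ∎

**Remark 3** Under H3 and H6, the second order necessary condition gives $PWP\succeq0$. So, at a given $x^*$, condition (26) holds for all small $a$ and all large $\Gamma$. Like (16), it restricts the safeguards in terms of the point that the run approaches. It places no restriction on the dimension of the kernel of $PWP$, and $B_0$ need not be close to $W$. If (26) fails, Lemma 7 still gives R-linear convergence.

### 5.3 Examples

**Example 1** (A circle of solutions) Minimize

$$f(x)=(x_1^2+x_2^2-1)^2+x_3\quad\text{subject to}\quad -x_3\le0.$$

Start at any strictly feasible point with $f(x^0)<1$. The iterates are bounded. The only KKT points in this level set form the circle $x_1^2+x_2^2=1$, $x_3=0$.

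At each point of the circle, $\lambda^*=1$, H6 holds, and $W=PWP$ has eigenvalues $8,0,0$. The SOSC fails at all of these points, so [1, Theorems 2 and 4] do not apply. If $\underline\varepsilon\le1\le\overline\varepsilon$ and $a\le8\le\Gamma$, Theorem 3 gives Q-superlinear convergence to one point of the circle, using gradients only.

**Example 2** (Strict complementarity cannot be deleted) Minimize $x^2/2$ subject to $-x\le0$, with the exact Hessian $H_k=1$. Hypotheses H1–H3, H5$^+$ and the SOSC hold, but $\lambda^*=0$. By Lemma 1, $x^k\to0$.

For $x>0$ and every $\lambda$ we have $\|\Phi(x,\lambda)\|\ge x/2$. The constraint is therefore in the working set for large $k$. Solving (1) gives

$$\bar d^k=-\frac{(x^k)^2}{z^k+x^k},\qquad \bar\lambda^k=x^k+\bar d^k>0,\qquad d^k=-\frac{(x^k)^2+\mu^k}{z^k+x^k}.$$

Here $\phi^k=0$, so $\mu^k=O((x^k)^{2\nu})$. Since $z^k\ge\underline\varepsilon$, it follows that $d^k=O((x^k)^2)$. By (3), $x^{k+1}/x^k\to1$. The convergence is sublinear for every choice of the parameters.

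## 6 Conclusions

The second order sufficient condition can be deleted from the superlinear convergence theorem of [1], with its other hypotheses and its algorithm unchanged. For definable data and $p\ge1$, hypotheses H1–H3 alone make the whole sequence converge. The secant rule (22)–(23) removes the assumptions on the Hessian estimates. Under H4, H6 and (26), it gives Q-superlinear convergence at minimizers that need not be isolated.

No numerical experiments are reported here. It remains open whether Theorem 1 holds for $0<p<1$, and whether the safeguards in (16) and (26) can be adjusted automatically while keeping these conclusions.
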